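\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Lat}{\mathfrak{L}}
\newcommand{\Wp}{\overline{W}_+}
\newcommand{\diag}{\mathrm{diag}}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Parametrization of Minimal Spectral Factors of Nonrational Spectral Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baggio and Ferrante showed that the minimal full-column-rank spectral factors of a rational spectral density correspond to the left all-pass divisors of its conjugate phase function. We extend this parametrization to every matrix density that has an outer and a conjugate outer factor, that is, whenever the conjugate phase function is defined. The density need not be rational, coercive, integrable or of full rank, and the factors may be acausal. A factor is called minimal if both its pole structure and its state space are minimal with respect to inclusion. Divisors are also defined by inclusion, and both notions reduce to the usual ones for rational functions. For densities of bounded type, which include the rational ones, we also parametrize the minimal factors with any finite number of columns, and we compute exactly the excess degree of every factor of bounded type. Finally, we show that the two minimality requirements are equivalent if and only if the density is of bounded type.
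\end{abstract}

\section{Introduction and problem definition}

Each factorization $\Phi=WW^*$ of a spectral density gives a model of a stationary process as filtered white noise. Describing the models that contain no superfluous dynamics is a basic task of stochastic realization theory \cite{LP85,LP15}. For rational $\Phi$, the minimal square factors were studied under various hypotheses in \cite{FMP93,Ran95,Fu95}. Baggio and Ferrante \cite{BF} removed these hypotheses. They proved that, if $\Phi$ is rational of rank $r$, then its minimal factors with $r$ columns are the products $W_-T_\ell$, where $W_-$ is the outer factor and $T_\ell$ is a left all-pass divisor of the conjugate phase function $T$.

Outside this setting the known results are more restricted. Petersen and Ran \cite{PR02} treat factors with additional columns for nonsingular rational densities. Fuhrmann and Gombani \cite{FG98} treat stable rectangular factors of weakly coercive densities, and the idea of enlarging an inner function by a free block comes from their work. Ferrante \cite{F97} parametrizes causal square factors of a class of nonrational densities by inner divisors. Lindquist and Picci describe minimal Markovian representations, possibly of infinite dimension, by inner functions \cite{LP85,LP15}, and they prove a minimality criterion in the strictly noncyclic setting \cite{LP82}. State spaces of acausal factors are studied in \cite{PP94,MF95}.

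We go beyond these results in three ways.
\begin{enumerate}
\item The theorem of \cite{BF} is extended to all densities for which $T$ is defined (Theorem~\ref{t1}). Since no degree is available in this generality, minimality is defined through inclusions of pole structures and of state spaces.
\item For densities of bounded type (also called strictly noncyclic), all minimal factors with finitely many columns are parametrized. Moreover, an identity gives the excess degree of every factor of bounded type, minimal or not (Theorems~\ref{t1} and~\ref{t2}). Causality, coercivity and full rank are not assumed.
\item Bounded type is shown to be necessary and sufficient for the two kinds of minimality to agree (Theorems~\ref{t2} and~\ref{t3}). For causal factors, sufficiency is essentially the result of \cite{LP82}.
\end{enumerate}
Rational expressions in finitely many inner functions are of bounded type. After a Cayley transform, this class therefore covers continuous-time systems with finitely many delays. Fractional noise is not of bounded type, but it is covered by the first item.

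The proof replaces the state-space computations of \cite{BF} by an order relation between shift-invariant subspaces. This relation is a variant of lattice betweenness \cite{PS42}. The use of the determinant of an inner function as a dimension is classical \cite{SNF,Fu81}.

{\noindent\bfseries Paper structure.} Section II contains the definitions and three preparatory lemmas. The theorems are stated and proved in Section III. Section IV works out two examples, and Section V concludes.

{\noindent\bfseries Notation.} Matrix functions are complex, of finite size and measurable on the unit circle $\T$. Identities hold almost everywhere. We write $K^\top$, $K^c$, $K^*$, $K^+$ for the pointwise transpose, entrywise conjugate, adjoint and Moore--Penrose inverse. The spaces $L^2_k$ and $H_k$ consist of row vectors with $k$ entries in $L^2(\T)$ and in the Hardy space $H^2$ of the disk $\D$, respectively. The closed sum of subspaces is denoted by $\vee$, and $P_M$ is the orthogonal projection onto $M$. The antiunitary map $Jx:=z^{-1}x^c$ exchanges $H_k$ and $H_k^\perp$.

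We denote by $\N$ the field of quotients of $H^\infty$ functions, by $\N^+$ the Smirnov class (quotients with outer denominator), and by $\N^+_k$ the rows with $k$ entries in $\N^+$. A matrix $K$ is \emph{analytic} if its entries are in $\N^+$, \emph{causal} if $K^c$ is analytic, and \emph{of bounded type} if $K$ and $K^c$ have entries in $\N$. It is \emph{all-pass} if its values are unitary, and \emph{inner} if it is all-pass and analytic. The McMillan degree of a rational $K$ is $\delta_M(K)$.

\section{Background definitions and results}

A closed subspace $M\subseteq L^2_k$ is \emph{invariant} if $zM\subseteq M$. It is \emph{pure} if $\bigcap_{n\ge0}z^nM=\{0\}$, and \emph{full} if $\bigcup_{n\geq0}z^{-n}M$ is dense. A pure and full invariant subspace is called a \emph{Beurling subspace}. An analytic $m\times r$ matrix is \emph{$\D$-outer} if its $r\times r$ minors are not all zero and have no nonconstant common inner divisor. We use the following standard facts \cite{He64,SNF,Ni86}.
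\begin{enumerate}[(F1)]
\item $\N^+\cap L^2=H^2$ and $\N^+\cap L^\infty=H^\infty$. Every nonzero $f\in\N$ is an outer function times a quotient of inner functions, and $\log|f|\in L^1$. Every positive function with integrable logarithm is the modulus of an outer function.
\item Invariant subspaces are $H^\infty$-modules. Functions $g_i\in H^\infty$ without a common inner divisor generate a weak$^*$ dense ideal. Hence, if $M$ is invariant, $x\in L^2_k$ and $g_ix\in M$ for all $i$, then $x\in M$.
\item The pure invariant subspaces of $L^2_k$ are the spaces $H_jG$, where $G$ is $j\times k$ and $GG^*=I_j$. The function $G$ is unique up to a constant unitary left factor, and $H_jG$ is full if and only if $j=k$.
\item A bounded analytic $m\times r$ matrix $G$ is $\D$-outer if and only if $H_mG$ is dense in $H_r$. Every analytic $m\times r$ matrix of rank $r$ equals $G\Theta$, with $G$ $\D$-outer and $\Theta$ inner.
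\item If $\Gamma>0$ is integrable and $\log\det\Gamma\in L^1$, then $\Gamma=YY^*$ with $Y$ square and $\D$-outer.
\end{enumerate}

\begin{Definition}
A \emph{spectral density} is a nonzero $m\times m$ function $\Phi\geq0$. A \emph{spectral factor} is an $m\times p$ function $W$ with $WW^*=\Phi$. The density is \emph{regular}, of rank $r$, if it has $m\times r$ spectral factors $W_-$ (\emph{outer}) and $\Wp$ (\emph{conjugate outer}) such that $W_-^c$ and $\Wp$ are $\D$-outer. Its \emph{conjugate phase function} is then $T:=W_-^+\Wp$.
\end{Definition}

By (F4), $W_-$ and $\Wp$ are unique up to constant unitary right factors. By (F5), every integrable $\Phi$ with $\log\det\Phi\in L^1$ is regular. If $\Phi$ is regular, then $T$ is all-pass and every spectral factor can be written as
\begin{equation}\label{eq:U}
W=W_-U=\Wp T^*U,\qquad U:=W_-^+W,\qquad UU^*=I_r .
\end{equation}

For a $k\times l$ function $K$, put
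\[
\Pm(K):=\{a\in\N_k^+:\ aK\in\N_l^+\}.
\]
If $K$ is rational, these are the rows that cancel the poles of $K$ in $\D$. Thus $\Pm(K)$ records the position, multiplicity and left directions of those poles, and a larger module means fewer poles. The module $\Pm(K^c)$ does the same for the poles outside $\T$. For bounded $K$ we also use the invariant subspace $\K(K):=\{x\in H_k: xK\in H_l\}$.

\begin{Definition}
A spectral factor $W$ is \emph{pole-minimal} if, for every spectral factor $W'$ of the same density with any number of columns, the inclusions $\Pm(W)\subseteq\Pm(W')$ and $\Pm(W^c)\subseteq\Pm(W'^c)$ together imply equality in both.
\end{Definition}

For an $m\times p$ factor $W$, let $\mathbf H^+$ be the closure of $L^2_p\cap\N_m^+W$, and let $\mathbf H^-$ be the closure of $L^2_p\cap z^{-1}(\N_m^+)^cW$. If $\Phi$ is integrable, these are the future and the past of the output process, while $H_p$ is the future of the driving noise. The \emph{state space} of $W$ is
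\[
X(W):=\overline{P_{H_p^\perp}\mathbf H^+}\oplus\overline{P_{H_p}\mathbf H^-}.
\]
The two summands are the state spaces of the causal and anticausal parts of $W$. As in \cite{LP85}, a closed subspace $X$ is \emph{splitting} if $\langle x,y\rangle=\langle P_Xx,P_Xy\rangle$ for all $x\in\mathbf H^-$ and $y\in\mathbf H^+$. We shall see that $X(W)$ is splitting.

\begin{Definition}
A spectral factor $W$ is \emph{state-minimal} if no proper closed subspace of $X(W)$ is splitting. It is \emph{minimal} if it is both pole-minimal and state-minimal.
\end{Definition}

\begin{Definition}
A factorization $G=G_\ell G_r$ into all-pass functions is \emph{minimal inside} if, for every such factorization $G=G'_\ell G'_r$, the inclusions $\Pm(G_\ell)\subseteq\Pm(G_\ell')$ and $\Pm(G_r^\top)\subseteq\Pm(G_r'^\top)$ together imply equality in both. It is \emph{minimal outside} if $G^c=G_\ell^cG_r^c$ is minimal inside. If it is minimal on both sides, $G_\ell$ is a \emph{left all-pass divisor} of $G$.
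\end{Definition}

For functions of bounded type there is also a degree. Consider the group of quotients of scalar inner functions modulo constants. We write it additively, denote the class of $\theta$ by $[\theta]$, and write $[\theta]\ge0$ if $\theta$ is inner.

\begin{Definition}
If $K$ has entries in $\N$, let $d(K):=[\theta]$, where $\theta$ is the least inner function such that $\theta\mu\in\N^+$ for all minors $\mu$ of $K$, of all orders. If $K$ is of bounded type, its \emph{degree} is $\delta(K):=d(K)+d(K^*)$.
\end{Definition}

Clearly $d(K^\top)=d(K)$. If $K$ is rational, $\delta(K)$ is the class of a finite Blaschke product. Its number of zeros is $\delta_M(K)$ minus the sum of the degrees of the poles of $K$ on $\T$.

\begin{Lemma}\label{l1}
Let $G$ be an $m\times r$ $\D$-outer matrix.
\begin{enumerate}[(a)]
\item If $M\subseteq H_r$ is invariant, then $M\cap\N_m^+G$ is dense in $M$.
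\item If $K,K'$ are bounded and have $r$ rows, then $\Pm(GK)\subseteq\Pm(GK')$ if and only if $\K(K)\subseteq\K(K')$.
\item If $K$ has $r$ rows and entries in $\N$, then $d(GK)=d(K)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
After multiplication by a scalar outer function we may assume that $G$ is bounded. For each $r\times r$ minor $g_i$, Cramer's rule gives a bounded analytic $X_i$ with $X_iG=g_iI_r$.

(a) If $x\in M$, then $g_ix=(xX_i)G\in M\cap\N^+_mG$. Apply (F2) to the closure of this set.

(b) Suppose that $\K(K)\subseteq\K(K')$ and $a\in\Pm(GK)$. Choose an outer $h$ with $haG$ bounded. Then $haG\in\K(K)\subseteq\K(K')$, so $a\in\Pm(GK')$. Conversely, the inclusion of the modules gives $\K(K)\cap\N_m^+G\subseteq\K(K')$, and (a) applies.

(c) The Cauchy--Binet formula gives $d(GK)\le d(K)$. Let $d(GK)=[\theta]$. The same formula, applied to $X_i(GK)=g_iK$, gives $\theta g_i^j\mu\in\N^+$ for every minor $\mu$ of $K$ of order $j$. The functions $g_i^j$ have no common inner divisor, so $\theta\mu\in\N^+$.
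\end{proof}

Let $\Lat_k$ be the family of subspaces $M=H_kG$ with $G$ all-pass and of bounded type. Equivalently, $M$ is invariant and $\theta H_k\subseteq M\subseteq\theta^*H_k$ for some scalar inner $\theta$. Hence $\Lat_k$ is closed under $\cap$ and $\vee$, and it contains every invariant subspace lying between two of its members. Put $v(M):=[\det G]$. If $M\subseteq M'=H_kG'$ are in $\Lat_k$, then $GG'^*$ is inner. Therefore
\[
[M':M]:=v(M)-v(M')\geq0,
\]
with equality only if $M=M'$. The next lemma is a form of the classical fact that left and right coprime denominators have the same determinant.

\begin{Lemma}\label{l2}
If $K$ is a bounded $k\times l$ matrix with entries in $\N$, then
\[
d(K)=[H_k:\K(K)]=[H_l\vee H_kK:H_l].
\]
In particular, for $M=H_kG$ and $M'=H_kG'$ in $\Lat_k$,
\begin{equation}\label{eq:val}
d(M,M'):=d(GG'^*)=[M:M\cap M']=[M\vee M':M'].
\end{equation}
\end{Lemma}

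\begin{proof}
Since $\theta K$ is analytic for some scalar inner $\theta$, we have $\K(K)=H_k\Theta_1$ and $H_l\vee H_kK=H_l\Theta_2^*$ with $\Theta_1,\Theta_2$ inner. By (F4), the matrix $\left[\begin{smallmatrix}K\\ I\end{smallmatrix}\right]\Theta_2$ is $\D$-outer. Its maximal minors are $\pm\mu\det\Theta_2$, where $\mu$ runs through $1$ and the minors of $K$. They are analytic and have no common inner divisor, which means that $d(K)=[\det\Theta_2]$.

Next, by (F4), $\Theta_1[K\ \ I]=\Delta Y$ with $\Delta$ inner and $Y^\top$ $\D$-outer. Both $\Delta^*\Theta_1$ and $\Delta^*\Theta_1K$ are analytic, so the rows of $\Delta^*\Theta_1$ belong to $\K(K)=H_k\Theta_1$. Hence $\Delta^*$ is analytic and $\Delta$ is constant. The argument with minors now gives $d(K)=[\det\Theta_1]$. Finally, \eqref{eq:val} is the case $K=GG'^*$.
\end{proof}

\begin{Lemma}\label{l3}
Every spectral density of bounded type is regular. A regular density is of bounded type if and only if $T$ is, and in that case so is $W_-$.
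\end{Lemma}

\begin{proof}
The scalar functions of bounded type form a field closed under conjugation, and its nonzero elements vanish only on null sets. Symmetric Gaussian elimination in this field gives $\Phi=\sum_{i=1}^r\phi_i\ell_i\ell_i^*$, with $\phi_i>0$ and independent columns $\ell_i$. By (F1), $\phi_i=|h_i|^2$ with $h_i$ outer. Multiply $[h_1\ell_1\ \cdots\ h_r\ell_r]$ by a scalar inner function that makes it analytic. Then (F4) yields $\Wp$. The same construction for $\Phi^c$ yields $W_-^c$.

For regular $\Phi$ we have $\Phi=\Wp T^*W_-^*$. The two exterior factors are analytic and have one-sided inverses over $\N$. Thus $\Phi$ has entries in $\N$ if and only if $T^*$ has. The claims follow from $\Phi^c=\Phi^\top$, $T=(T^*)^{-1}$ and $W_-=\Wp T^*$.
\end{proof}

Finally, let $W$ be an $m\times p$ factor of a regular density of rank $r$, and put $q:=p-r$. Suppose that $q>0$ and that $W^+W=U^*U$ is of bounded type. The projection $\Pi:=I_p-U^*U$ is then a regular density of rank $q$, and its factors $\Pi_-$ and $\overline\Pi_+$ have orthonormal columns. Set
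\begin{equation}\label{eq:can}
V:=\overline\Pi_+^*,\qquad Q:=\begin{bmatrix}U\\ V\end{bmatrix},\qquad R:=\overline\Pi_+^*\Pi_- .
\end{equation}
Then $Q$ is all-pass, $W=[W_-\ \ 0]Q$, and $R$ is causal and all-pass. Moreover, $V^*$ and $R^*V=\Pi_-^*$ are analytic. We call $(Q,R)$ the \emph{canonical completion} of $W$. If $q=0$, we set $Q:=U$ and omit all blocks of size $q$.

\section{Main result}

\begin{Theorem}\label{t1}
Let $\Phi$ be a regular spectral density of rank $r$, and let $\mathscr W_p$ be the set of its minimal $m\times p$ spectral factors. Then
\[
\mathscr W_r=\{W_-T_\ell:\ T_\ell\text{ is a left all-pass divisor of }T\}.
\]
For $p=r+q>r$, the elements $W\in\mathscr W_p$ with $W^+W$ of bounded type are exactly the functions
\begin{equation}\label{eq:wide}
W=[W_-\ \ 0]\,Q,
\end{equation}
where $Q$ is a left all-pass divisor of $\diag(T,R)$ for some causal $q\times q$ all-pass $R$. One may take for $(Q,R)$ the canonical completion of $W$. If $\Phi$ is of bounded type, then \eqref{eq:wide} gives all of $\mathscr W_p$.
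\end{Theorem}

\begin{Theorem}\label{t2}
Let $\Phi$ be a spectral density of bounded type.
\begin{enumerate}[(a)]
\item Let $G=G_\ell G_r$ be all-pass functions, with $G$ of bounded type. Then $G_\ell$ is a left all-pass divisor of $G$ if and only if it is of bounded type and $\delta(G_\ell)+\delta(G_r)=\delta(G)$.
\item Let $W$ be a spectral factor of bounded type with canonical completion $(Q,R)$, and put $\hat T:=\diag(T,R)$. Then
\begin{equation}\label{eq:id}
2\delta(W)-\delta(\Phi)=\delta(Q)+\delta(Q^*\hat T)-\delta(\hat T)\geq0 .
\end{equation}
\item For any spectral factor $W$ the following are equivalent: $W$ is pole-minimal; $W$ is state-minimal; $W$ is of bounded type and $2\delta(W)=\delta(\Phi)$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{t3}
Let $\Phi$ be regular of rank $r$ and not of bounded type. Then $\Phi$ has an $m\times r$ factor that is pole-minimal but not state-minimal, and one that is state-minimal but not pole-minimal. In particular, neither property alone characterizes the products $W_-T_\ell$ of Theorem~\ref{t1}.
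\end{Theorem}

\noindent\emph{Proof of Theorems \ref{t1}--\ref{t3}.} The argument has five parts.
\begin{enumerate}[I.]
\item We study an order relation among three invariant subspaces.
\item We express the minimality of all-pass factorizations through this relation.
\item We do the same for spectral factors and obtain Theorem~\ref{t1}.
\item We compute degrees and obtain Theorem~\ref{t2}.
\item We show that the relation is not symmetric outside bounded type, which gives Theorem~\ref{t3}.
\end{enumerate}

\emph{Part I.} For invariant subspaces $E,S,F$ of $L^2_k$, write $E\to S\to F$ if
\[
(S\vee F)\cap E\ \subseteq\ S\ \subseteq\ (S\cap E)\vee F .
\]
Equivalently, $(S\vee F)\cap E=S\cap E$ and $(S\cap E)\vee F=S\vee F$. Each of the relations $E\to S\to F$ and $F\to S\to E$ implies
\begin{equation}\label{eq:frame}
E\cap F\subseteq S\subseteq E\vee F .
\end{equation}
In the rest of this part, $E$ and $F$ are Beurling subspaces.

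1) \emph{For every pure invariant $A$ there is a Beurling subspace $S$ with $A\subseteq S\subseteq A\vee F$.}

Write $A=H_jG$ and $F=H_kG_0$ as in (F3). If $j=k$, take $S=A$. If $j<k$, the values of $\Omega:=G_0(I-G^*G)G_0^*$ are nonzero orthogonal projections. Let $y$ be uniformly distributed on the unit sphere of $\mathbb C^k$. For almost every $z$, the mean of $\log\|y\Omega(z)\|$ is at least the mean of $\log|y_1|$, which is finite. By Tonelli's theorem, some constant unit row $y$ satisfies $\log\|y\Omega\|\in L^1$.

Put $Z:=\left[\begin{smallmatrix}G\\ yG_0\end{smallmatrix}\right]$. Then $\det(ZZ^*)=\|y\Omega\|^2$. By (F5), $Z=YG'$ with $Y$ square, bounded and $\D$-outer, and with $G'G'^*=I_{j+1}$. By (F4), the closure of $H_{j+1}Z$ is $H_{j+1}G'$. This is a pure invariant subspace between $A$ and $A\vee F$. After $k-j$ such steps we reach a Beurling subspace.

2) Call $(A,B)$ a \emph{pair} if $A$ and $B$ are invariant, $A\subseteq E\cap B$ and $F\subseteq B$. Say that $(A',B')$ \emph{improves} $(A,B)$ if $A\subseteq A'$ and $B'\subseteq B$. A pair is \emph{tight} if $A=B\cap E$ and $B=A\vee F$. Thus $(S\cap E,S\vee F)$ is tight exactly when $E\to S\to F$. We claim:
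\begin{enumerate}[(i)]
\item a tight pair is improved by no other pair;
\item every pair is improved by a tight pair of the form $(S\cap E,S\vee F)$, with $S$ a Beurling subspace.
\end{enumerate}
If $(A',B')$ improves a tight pair $(A,B)$, then $A'\subseteq B'\cap E\subseteq B\cap E=A$ and $B'\supseteq A'\vee F\supseteq A\vee F=B$. This is (i). For (ii), put
\begin{equation}\label{eq:A1}
A_1:=B\cap E,\qquad B_1:=A_1\vee F .
\end{equation}
Since $B_1\subseteq B$, we have $B_1\cap E=A_1$. Hence $(A_1,B_1)$ is tight and improves $(A,B)$. As $A_1\subseteq E$ is pure, step 1) gives a Beurling subspace $S$ between $A_1$ and $B_1$. The pair $(S\cap E,S\vee F)$ improves $(A_1,B_1)$, so the two coincide by (i).

3) Let $E,S,F\in\Lat_k$, and define
\[
e(E,S,F):=d(E,S)+d(S,F)-d(E,F).
\]
Take $A=S\cap E$ and $B=S\vee F$, and let $A_1,B_1\in\Lat_k$ be given by \eqref{eq:A1}. Since $A_1\cap F=E\cap F$, equation \eqref{eq:val} gives $[B_1:F]=[A_1:E\cap F]$. Hence $[E:A_1]+[B_1:F]=d(E,F)$, and so
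\[
e(E,S,F)=[E:A]+[B:F]-d(E,F)=[A_1:A]+[B:B_1]\geq0 .
\]
Equality holds if and only if $(A,B)$ is tight. Furthermore, \eqref{eq:val} gives $d(M,M')-d(M',M)=v(M')-v(M)$, so that $e(E,S,F)=e(F,S,E)$. We conclude that, in $\Lat_k$,
\begin{equation}\label{eq:sym}
E\to S\to F\iff e(E,S,F)=0\iff F\to S\to E .
\end{equation}

\emph{Part II.} Let $G=G_\ell G_r$ be $k\times k$ all-pass functions, and put
\[
F:=H_k,\qquad E:=H_kG^*,\qquad S:=H_kG_\ell^* .
\]
As the factorization varies, $S$ runs through all Beurling subspaces. For bounded $K$ we have
\begin{equation}\label{eq:J}
J\K(K^c)=\{x\in H^\perp:\ xK\in H^\perp\},
\end{equation}
where $H$ denotes the Hardy space of the appropriate size. Using this and $G^*=G_r^*G_\ell^*$, we find
\begin{align*}
\K(G_\ell)&=S\cap F, & (J\K(G_r^\top))G^*&=(S\vee E)^\perp,\\
\K(G_r^*)G^*&=S\cap E, & J\K(G_\ell^c)&=(S\vee F)^\perp .
\end{align*}
By Lemma~\ref{l1}(b), with the identity as outer matrix, inclusions of the modules $\Pm$ are equivalent to inclusions of the subspaces $\K$. Hence the factorization is minimal outside if and only if $(S\cap E,S\vee F)$ is improved by no other pair of the same form. Minimality inside is the same condition with $E$ and $F$ exchanged. By step 2) of Part I,
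\begin{equation}\label{eq:div}
G_\ell\text{ is a left all-pass divisor of }G\iff E\to S\to F\ \text{ and }\ F\to S\to E .
\end{equation}

Suppose now that $G$ is of bounded type. If $G_\ell$ is a divisor, then $S\in\Lat_k$ by \eqref{eq:frame}, so $G_\ell$ is of bounded type. Whenever $G_\ell$ is of bounded type, we have
\[
\delta(G_\ell)=d(F,S)+d(S,F),\quad \delta(G_r)=d(S,E)+d(E,S),\quad \delta(G)=d(F,E)+d(E,F).
\]
Therefore
\begin{equation}\label{eq:2e}
\delta(G_\ell)+\delta(G_r)-\delta(G)=2e(E,S,F).
\end{equation}
Together with \eqref{eq:sym} and \eqref{eq:div}, this proves Theorem~\ref{t2}(a).

\emph{Part III.} Let $\Phi$ be regular, and from now on put $F:=H_r$ and $E:=H_rT^*$. Let $W=W_-U$ be an $m\times p$ factor and $q=p-r$. Choose any all-pass matrix $Q=\left[\begin{smallmatrix}U\\ V\end{smallmatrix}\right]$, which is possible by measurable orthonormalization. In $L^2_p=L^2_r\oplus L^2_q$ define
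\[
S:=H_pQ^*,\qquad E_0:=E\oplus\{0\},\qquad F_0:=F\oplus L^2_q .
\]

1) \emph{$W$ is pole-minimal if and only if $E_0\to S\to F_0$.}

Put
\[
A(W):=\{x\in E: xU\in H_p\}=\K(T^*U)T^*,\qquad B(W):=F\vee H_pU^* .
\]
Since $x=xUU^*$, these subspaces form a pair. By \eqref{eq:J}, $B(W)^\perp=J\K(U^c)$. Apply Lemma~\ref{l1}(b) to $W=\Wp(T^*U)$ and to $W^c=W_-^cU^c$. For any two factors $W,W'$ this gives
\begin{align*}
\Pm(W)\subseteq\Pm(W')&\iff A(W)\subseteq A(W'),\\
\Pm(W^c)\subseteq\Pm(W'^c)&\iff B(W')\subseteq B(W).
\end{align*}
If $S'=H_rU'^*$ is a Beurling subspace, then $(S'\cap E,S'\vee F)$ is the pair of the factor $W_-U'$. By step 2) of Part I, $W$ is therefore pole-minimal if and only if its pair is tight. The claim follows because $S\cap E_0=A(W)\oplus\{0\}$ and $S\vee F_0=B(W)\oplus L^2_q$.

2) \emph{$W$ is state-minimal if and only if $F_0\to S\to E_0$.}

By \eqref{eq:U} and Lemma~\ref{l1}(a), $\mathbf H^+=EU$ and $\mathbf H^-=F^\perp U$. Thus the unitary map $x\mapsto xQ^*$ sends $\mathbf H^+$, $\mathbf H^-$ and $H_p$ to $E_0$, $F_0^\perp$ and $S$. It sends $X(W)$ to
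\[
X=\big((S\vee E_0)\ominus S\big)\oplus\big(S\ominus(S\cap F_0)\big)=(S\vee E_0)\ominus(S\cap F_0).
\]
Since $E_0\subseteq X\oplus(S\cap F_0)$ and $F_0^\perp$ is orthogonal to $S\cap F_0$, the space $X$ is splitting.

It is minimal if and only if $P_XE_0$ and $P_XF_0^\perp$ are both dense in $X$. This is the observability and constructibility criterion of \cite{LP85}, and we recall the reason. The closures of these two sets are splitting subspaces, so density is necessary. Conversely, if $X_1\subseteq X$ is splitting, then $\langle P_Xx,(I-P_{X_1})P_Xy\rangle=0$ for $x\in F_0^\perp$ and $y\in E_0$, and density forces $X_1=X$.

The orthogonal complements of the two sets in $X$ are
\[
(S\vee E_0)\ominus\big((S\cap F_0)\vee E_0\big)\qquad\text{and}\qquad\big((S\vee E_0)\cap F_0\big)\ominus(S\cap F_0).
\]
Both vanish exactly when $F_0\to S\to E_0$.

For $p=r$, steps 1) and 2) and equation \eqref{eq:div} prove the first assertion of Theorem~\ref{t1}.

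3) Let $R$ be a causal $q\times q$ all-pass function. Put $E':=H_qR^*$ and $F':=H_q$, so that $E'\subseteq F'$. The subspaces attached in Part II to $\hat T=\diag(T,R)$ are $\hat E:=E\oplus E'$ and $\hat F:=F\oplus F'$. Consider the condition
\begin{equation}\label{eq:pad}
\{0\}\oplus E'\subseteq S\subseteq L^2_r\oplus F' .
\end{equation}
It says precisely that $R^*V$ and $V^*$ are analytic. We claim that under \eqref{eq:pad}
\begin{equation}\label{eq:hat}
\begin{aligned}
W\text{ is pole-minimal}&\iff\hat E\to S\to\hat F,\\
W\text{ is state-minimal}&\iff\hat F\to S\to\hat E .
\end{aligned}
\end{equation}
Indeed, \eqref{eq:pad} gives
\begin{equation}\label{eq:AB}
S\cap\hat E=A(W)\oplus E',\qquad S\vee\hat F=B(W)\oplus F' .
\end{equation}
As $E'\subseteq F'$, this pair is tight for $\hat E,\hat F$ if and only if $(A(W),B(W))$ is tight for $E,F$. This is the first equivalence.

For the second, \eqref{eq:pad} gives $S\cap\hat F=S\cap F_0=:C$ and $S\vee\hat E=S\vee E_0=:D$. Since $D\subseteq L^2_r\oplus F'$, we have $D\cap\hat F=D\cap F_0$. Since $C\supseteq\{0\}\oplus E'$, we have $C\vee\hat E=C\vee E_0$. Hence $\hat F\to S\to\hat E$ is equivalent to $F_0\to S\to E_0$.

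4) Suppose that $Q$ is a left all-pass divisor of $\hat T$. By \eqref{eq:div} and \eqref{eq:frame}, $\hat E\cap\hat F\subseteq S\subseteq\hat E\vee\hat F$, which implies \eqref{eq:pad}. By \eqref{eq:hat}, $W=[W_-\ \ 0]Q$ is minimal. Moreover, $V^*$ is analytic, and $V=(R^*)^{-1}(R^*V)$ has entries in $\N$. Hence $W^+W=I-V^*V$ is of bounded type.

Conversely, let $W$ be minimal with $W^+W$ of bounded type. Its canonical completion \eqref{eq:can} satisfies \eqref{eq:pad}. By \eqref{eq:hat} and \eqref{eq:div}, $Q$ is a left all-pass divisor of $\hat T$.

Finally, let $\Phi$ be of bounded type. By Lemma~\ref{l3}, $E\in\Lat_r$, so $\theta H_r\subseteq E\cap F$ and $E\vee F\subseteq\theta^*H_r$ for some scalar inner $\theta$. If $W$ is pole-minimal \emph{or} state-minimal, then steps 1), 2) and \eqref{eq:frame} give
\[
\theta H_r\oplus\{0\}\subseteq S\subseteq\theta^*H_r\oplus L^2_q .
\]
Thus $\theta U$ and $\theta U^*$ are analytic. It follows that $U$, $W$ and $W^+W$ are of bounded type. This completes the proof of Theorem~\ref{t1}.

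\emph{Part IV.} Let $\Phi$ and $W$ be of bounded type. Then so is $U=W_-^+W$. Hence the canonical completion exists, and $\hat E,S,\hat F\in\Lat_p$. Lemmas~\ref{l1}(c) and~\ref{l2}, together with \eqref{eq:AB}, give
\begin{align*}
d(W)&=d(T^*U)=[E:A(W)]=d(\hat E,S),\\
d(W^*)&=d(W_-^cU^c)=d(U^*)=[B(W):F]=d(S,\hat F).
\end{align*}
Applying Lemma~\ref{l1}(c) to $\Phi=\Wp T^*W_-^*$, and then once more after transposition, we obtain
\[
d(\Phi)=d(T^*)=[E:E\cap F]=d(\hat E,\hat F).
\]
The last equality holds because $E'\subseteq F'$. Since $\delta(\Phi)=2d(\Phi)$, we conclude that
\[
2\delta(W)-\delta(\Phi)=2e(\hat E,S,\hat F).
\]
Comparison with \eqref{eq:2e} proves \eqref{eq:id}. By the end of Part III, each of the three conditions in Theorem~\ref{t2}(c) makes $W$ of bounded type. For such $W$, each of them is equivalent to $e(\hat E,S,\hat F)=0$, by \eqref{eq:hat} and \eqref{eq:sym}. This proves Theorem~\ref{t2}.

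\emph{Part V.} Suppose that $\Phi$ is regular and not of bounded type. Then $E\cap F$ is not full. Otherwise $E\cap F=H_r\Theta$ with $\Theta$ and $\Theta T$ inner, and $T$ would be of bounded type, contrary to Lemma~\ref{l3}.

By steps 1) and 2) of Part III, it suffices to prove the following statement and to apply it also with $E$ and $F$ exchanged: \emph{if $E,F$ are Beurling subspaces of $L^2_r$ and $E\cap F$ is not full, then some Beurling subspace $S$ satisfies $E\to S\to F$ but not $F\to S\to E$.}

After multiplication by an all-pass function we may assume that $E=H_r$. By (F3), $E\cap F=H_jG$ with $j<r$. For $n\geq1$ put
\[
S_n:=z^nF\vee(E\cap F).
\]
This is a Beurling subspace, since it lies between $z^nF$ and $F$. From $E\cap F\subseteq S_n\subseteq F$ we get $E\to S_n\to F$. Since $z^n(E\cap F)\subseteq z^nF$, the space $S_n/z^nF$ has dimension at most $jn$. Hence
\begin{equation}\label{eq:grow}
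\dim F/S_n\geq(r-j)n .
\end{equation}
If $F\to S_n\to E$, then $(S_n\vee E)\cap F=S_n$, and $F/S_n$ embeds in $(F\vee E)/(z^nF\vee E)$. We show that the dimension of the latter space is bounded in $n$.

For $n\ge 0$ let $Y_n:=J\big((z^nF\vee E)^\perp\big)$. The dimension in question equals $\dim Y_n/Y_0$. The subspace $Y_0\subseteq H_r$ is invariant, and
\[
Y_n=\{y\in H_r:\ z^ny\in Y_0\}.
\]
If $Y_0=\{0\}$, then $Y_n=\{0\}$. Otherwise $Y_0=H_i\Xi$, where $\Xi$ is a bounded analytic $i\times r$ matrix of rank $i$. Take a nonzero $i\times i$ minor $\mu$ of $\Xi$, and let $s$ be its order of vanishing at the origin. If $y\in Y_n$ and $z^ny=g\Xi$ with $g\in H_i$, then Cramer's rule gives $\mu g\in z^nH_i$. Hence $z^{s-n}g\in H_i$ and $z^sy\in Y_0$. Thus $Y_n\subseteq z^{-s}Y_0$, and $\dim Y_n/Y_0\le si$.

In view of \eqref{eq:grow}, the relation $F\to S_n\to E$ fails for large $n$. \qed

\medskip
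We next specialize to rational densities.

\begin{Corollary}\label{c1}
Let $\Phi$ be a real rational spectral density of rank $r$, and choose $W_-$ and $\Wp$ real. Every real rational spectral factor $W$ has a real rational canonical completion, and
\[
2\delta_M(W)-\delta_M(\Phi)=\delta_M(Q)+\delta_M(Q^*\hat T)-\delta_M(\hat T).
\]
The real rational $m\times p$ factors with $\delta_M(W)=\frac12\delta_M(\Phi)$ are exactly the functions $[W_-\ \ 0]Q$, where $Q$ and $R$ are real rational and all-pass, $R$ is causal, and $\delta_M(Q)+\delta_M(Q^*\hat T)=\delta_M(\hat T)$. For $p=r$ this is the theorem of \cite{BF}.
\end{Corollary}

\begin{proof}
By \cite[Theorem 1]{BF16}, a real rational density has real rational outer and conjugate outer factors, whose McMillan degree is half that of the density. Applying this to $\Pi$ gives a real rational completion.

The rational functions $U$ and $U^*$ are bounded on $\T$, and $W=W_-U$, $W_-=WU^*$. By the Cauchy--Binet formula, $W$ and $W_-$ have the same pole degrees on $\T$. Also, $2\delta(W_-)=\delta(\Phi)$ by \eqref{eq:id}. Hence $2\delta_M(W)-\delta_M(\Phi)=2\delta_M(W)-2\delta_M(W_-)$ is the number of zeros of the Blaschke product $2\delta(W)-\delta(\Phi)$. Rational all-pass functions have no poles on $\T$, so counting zeros in \eqref{eq:id} gives the identity.

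By Theorem~\ref{t2}, a rational factor is therefore minimal exactly when $2\delta_M(W)=\delta_M(\Phi)$. Likewise, by \eqref{eq:2e}, a rational $Q$ is a divisor of a rational $\hat T$ exactly when the McMillan degrees add. The parametrization now follows from Theorem~\ref{t1}.
\end{proof}

Divisors of rational all-pass functions are described in \cite{FP17} by invariant subspaces of a state matrix. The next corollary is a counterpart for bounded type. Applied to $G=T$, it shows that poles and zeros can be reflected independently, even when they accumulate at the same points of $\T$.

\begin{Corollary}\label{c2}
Let $G$ be a $k\times k$ all-pass function of bounded type, $F=H_k$ and $E=H_kG^*$. The formula $H_kG_\ell^*=A\vee C$ defines a bijection between the left all-pass divisors $G_\ell$ of $G$, modulo constant unitary right factors, and the couples of invariant subspaces $(A,C)$ with
\[
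E\cap F\subseteq A\subseteq E,\qquad E\cap F\subseteq C\subseteq F .
\]
\end{Corollary}

\begin{proof}
Let $M,M_1,M_2\in\Lat_k$ with $M_1\subseteq M_2$. Then $M_1\vee(M\cap M_2)\subseteq(M_1\vee M)\cap M_2$. By \eqref{eq:val}, $v$ takes the same value on both sides, so they are equal. We use this modular law twice.

If $G_\ell$ is a divisor and $S=H_kG_\ell^*$, put $A=S\cap E$ and $C=S\cap F$. Both contain $E\cap F$, and $S=(A\vee F)\cap S=A\vee C$. Conversely, if $S=A\vee C$, then $(S\vee F)\cap E=(A\vee F)\cap E=A$. Hence $S\cap E=A$ and $E\to S\to F$. By symmetry, $S\cap F=C$ and $F\to S\to E$.
\end{proof}

\section{Two examples}

\emph{A density of bounded type.} Fix $0<\beta<1$, and let
\[
\sigma:=\exp\Big(-\frac{1+z}{1-z}\Big),\qquad b:=\frac{z-\beta}{1-\beta z},\qquad \Phi:=|1+\sigma|^2\,|1-\beta z|^2 .
\]
This density is not rational, and it vanishes at infinitely many points of $\T$. We have
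\[
W_-=(1+\sigma^*)(1-\beta z^{-1}),\qquad \Wp=(1+\sigma)(1-\beta z),\qquad T=z\sigma b^* .
\]
Hence $E=b(z\sigma)^*H_1$ and $E\cap F=bH_1$. The inner divisors of $z\sigma$ are $\chi=z^k\sigma^t$, with $k\in\{0,1\}$ and $0\le t\le1$. In Corollary~\ref{c2} we must take $A=b\chi^*H_1$, and either $C=H_1$ or $C=bH_1$. Up to unimodular constants, the minimal scalar factors are therefore $W_-\chi$ and $W_-\chi b^*$. They form a continuum, which cannot happen for a scalar rational density.

The tight pairs are $(b\chi^*H_1,\chi^*H_1)$. Thus a $1\times p$ factor $W_-U$ is minimal if and only if, for some $\chi$, both $u:=\chi U^*$ and $bu^*$ are analytic. This means that $u=u_0+u_1b$ with constant columns $u_0,u_1$, and $u^*u=1$ forces $u_0^*u_1=0$. For $p\geq2$, the minimal factors are consequently
\[
W_-\,\chi\,[\cos\varphi\ \ \ b^*\sin\varphi\ \ \ 0\ \cdots\ 0]\,O,
\]
with $0\le\varphi\le\pi/2$ and $O$ constant and unitary. For $p=2$, $O=I$ and $0<\varphi<\pi/2$, the canonical completion is
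\[
Q=\begin{bmatrix}\chi\cos\varphi&\chi b^*\sin\varphi\\-\sin\varphi&b^*\cos\varphi\end{bmatrix},\qquad R=b^* .
\]
Here $\delta(Q)=[\chi]+[b]$, $\delta(Q^*\hat T)=[z\sigma]-[\chi]+[b]$ and $\delta(\hat T)=[z\sigma]+2[b]$, in agreement with \eqref{eq:id}.

\medskip
\emph{Fractional noise plus white noise.} Let $w:=(1-z^{-1})^{-\nu}$ with $0<\nu<1/2$, and let $\Phi:=1+|w|^2$. This density is regular by (F5). The function $w$ continues analytically across $\T\setminus\{1\}$ and has a branch point at the origin. By Privalov's uniqueness theorem, $w\notin\N$. Since $w^c$ is outer, $\Phi$ is not of bounded type. By the beginning of Part V, $E\cap F=\{0\}$.

Consider the factor $W=[w\ \ 1]$. It is causal, so its pair is $(\{0\},F)$. This pair is tight, and $W$ is pole-minimal. The state space $X=X(W)$ is the closure of $P_{H_2^\perp}\mathbf H^+$, so $P_X\mathbf H^+$ is dense in $X$ and $X\subseteq H_1^\perp\oplus\{0\}$. If $(x,0)\in X$ is orthogonal to $\mathbf H^-$, then $x$ is orthogonal to $z^{-k}w$ for all $k\geq1$. As $w^c$ is outer, $x=0$. Hence $W$ is also state-minimal.

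On the other hand, $1/\Phi$ is an entry of $W^+W$, so $W^+W$ is not of bounded type. The minimal factor $W$ is therefore not of the form \eqref{eq:wide}. This shows that the condition on $W^+W$ in Theorem~\ref{t1} cannot be dropped for general regular densities.

\section{Conclusions}

With minimality understood in terms of both pole structure and state space, the left all-pass divisors of the conjugate phase function parametrize the minimal full-column-rank factors of every regular spectral density. Bounded type is exactly the condition under which one of the two requirements implies the other. Under this condition, minimality is detected by a degree, the parametrization covers any finite number of columns, and \eqref{eq:id} measures the excess degree of every factor of bounded type. For the remaining densities, minimal factors with additional columns need not come from divisors of $\diag(T,R)$. They are still characterized by the relations $E_0\to S\to F_0$ and $F_0\to S\to E_0$, but we do not have a description of all of them by divisors.

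\end{document}
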